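\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\dualp}[1]{\left\langle #1 \right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\ptheta}{{\bar{\theta}}}

\begin{document}

\title{A Short Proof of Approximation Bounds for Gradient Flow Trained Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Welper's $L_2(\Sd)$ error bound for deep networks that are trained by gradient flow towards a Sobolev smooth target. The flow is compared with one ridge regression solution of the linearized network, so that the smoothness of the residual is needed only at time zero. A pointwise variance bound for the neural tangent kernel (NTK) and Gaussian isoperimetry replace chaining in mixed H\"older spaces. All hidden layers may be trained. The argument yields the original rate and failure probability under fewer assumptions, and a somewhat better rate as a by-product.
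\end{abstract}

\tableofcontents

\section{Introduction}

An approximation theorem for trained networks is an estimate
\begin{equation} \label{eq:approx}
  \|f_{\theta(t)} - f\|_{L_2} \lesssim m^{-r} \|f_{\theta(0)} - f\|_{H^\alpha}
\end{equation}
in which $m$ is the width and $\theta(t)$ is the output of an optimizer after a sufficiently long time. Welper \cite[Theorem 2.1]{Welper2023} obtains such an estimate for gradient flow on deep fully connected networks, provided that the NTK is coercive in a negative Sobolev norm.

The difficulty is that the NTK is compact on $L_2$ and has no spectral gap. The proof in \cite{Welper2023} compensates by following the $H^{-\alpha}$ and $H^\alpha$ norms of the residual through a coupled system of differential inequalities. This calls for perturbation and concentration estimates for operators from $H^{-\alpha}$ to $H^\alpha$. These are derived from a calculus of mixed H\"older norms, chaining for Orlicz space valued finite differences and Hermite expansions.

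We prove the same theorem with all operator estimates in $L_2$. Four observations make this possible.
\begin{enumerate}
  \item The loss is monotone, so it suffices to bound it at one time $1/\mu$. One linear Gr\"onwall inequality for the distance to a fixed reference weight does this. Smoothness serves only to construct the reference weight.
  \item The order $\beta$ of coercivity is necessarily at least one. It follows that the theorem only involves $\mu \gtrsim m^{-1/2}$, and a variance computation determines the NTK to this accuracy.
  \item The variance computation need only succeed with probability $1/2$. By isoperimetry, the initial weights are then close to a successful choice, except with exponentially small probability. We transfer coercivity between the two through the Jacobian, so that their distance enters squared.
  \item The Jacobian is linear in the random signs of the output layer. Its variation over a ball of weights is therefore a seminorm of these signs, which a fourth moment and convex concentration control.
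\end{enumerate}
No lemma of \cite{Welper2023}, and no other result on neural networks, is used in the proof. As in \cite{Welper2023}, coercivity of the infinite width kernel is a hypothesis.

\paragraph{Paper Organization}
Section \ref{sec:main} fixes the setting and states the results. Section \ref{sec:coercivity} shows that $\beta \ge 1$. The three main lemmas are stated in Section \ref{sec:overview} and proved, along with the theorems, in Section \ref{sec:proofs}. Section \ref{sec:supplements} records the textbook inequalities that we use and one elementary estimate for Gaussian expectations.

\paragraph{Literature Review}
\begin{itemize}
  \item \emph{Approximation:} For rates that are attained by some choice of weights, regardless of training, see the surveys \cite{Pinkus1999,DeVoreHaninPetrova2021}.

  \item \emph{Optimization:} The NTK is due to \cite{Jacot2018}, and several of our steps adapt known arguments.
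  \begin{itemize}
    \item Bounding the loss through the distance to a reference weight is standard in convex optimization. For wide networks it is used in \cite{JiTelgarsky2020,RichardsKuzborskij2021}. Ridge solutions play a similar role in random feature approximation \cite{Bach2017}.
    \item The $\sqrt{t}$ bound for the motion of the weights is implicit in \cite{ChizatOyallonBach2019} and explicit in \cite{BoixAdseraLittwin2023}, which also perturbs Jacobians instead of kernels.
    \item Concentration of kernels by induction over the layers appears in \cite{Daniely2016,Du2019}. The latter paper also bounds the NTK from below by a single layer.
    \item That the Jacobian is stable when the back-propagated vectors have small entries is the principle of \cite{LiuZhuBelkin2020}. The randomness of the output layer is used for backward perturbation bounds in \cite{AllenZhu2019}.
  \end{itemize}

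  \item \emph{Approximation and Optimization:} The closest work is \cite{Welper2023}, together with its shallow predecessor \cite{GentileWelper2022} and its sequel for gradient descent \cite{Welper2024}. The sequel trains one layer and again propagates two norms of the residual. Statistical rates under source conditions are shown in \cite{NguyenMuecke2023} for shallow networks and in \cite{Zhou2026} for deep ones. The latter paper compares the whole trajectory with infinite width kernel gradient descent, by Hessian and concentration bounds that are uniform in the input. It assumes bounded activations and a symmetric initialization, and its failure probability is larger than the one required here.
\end{itemize}

\section{Main Result}
\label{sec:main}

\subsection{Notations}

\begin{itemize}
  \item The constants in $\lesssim$, $\gtrsim$ and $\sim$ may depend on the depth, the dimension, the activation, the ratios of the widths and the constant in \eqref{eq:coercivity}. They do not depend on $m$, $t$, $\tau$, $\alpha$, $\gamma$ or the target.
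  \item $|\cdot|$ is the Euclidean norm of a vector, a matrix or a tuple of matrices, $|\cdot|_p$ is the $\ell_p$ norm, and $\|\cdot\|$ without subscript is an operator norm.
  \item Scalar functions act on vectors entry by entry, and $\odot$ is the entrywise product.
\end{itemize}

\subsection{Setup}

\paragraph{Neural Networks}
Let $d \ge 2$ (see Remark \ref{remark:d1} for $d=1$), let $n_0 \sim \dots \sim n_L$ and put $m := n_{L-1}$. Fix $V \in \real^{n_0 \times d}$ with $V^T V = I$. For $x \in \Sd$ and $\ell = 1, \dots, L$, define
\begin{equation} \label{eq:network}
  z^0 = Vx, \qquad
  f^\ell = W^{\ell-1} z^{\ell-1}, \qquad
  z^\ell = n_\ell^{-1/2} \sigma(f^\ell), \qquad
  f_\theta(x) = a^T z^L.
\end{equation}
The weights $\theta = (W^0, \dots, W^{L-1})$, with $W^\ell \in \real^{n_{\ell+1} \times n_\ell}$, start from independent $\mathcal{N}(0,1)$ entries. The output layer $a$ is uniform on $\{-1,1\}^{n_L}$, independent of $\theta(0)$, and stays fixed. It is called $W^L$ in the proofs of \cite{Welper2023}.

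\paragraph{Activation Functions}
We assume that $\sigma \in C^3(\real)$ and that, for some polynomial $p$,
\begin{equation} \label{eq:activation}
  |\sigma(s)| \lesssim |s|, \qquad
  |\sigma'(s)| + |\sigma''(s)| \lesssim 1, \qquad
  |\sigma'''(s)| \le p(s).
\end{equation}

\paragraph{Training}
Let $\kappa(t) := f_{\theta(t)} - f$ be the residual and $Df_\theta$ the derivative of $\theta \mapsto f_\theta \in L_2(\Sd)$. The gradient flow of $\frac12 \|f_\theta - f\|_{L_2}^2$ is
\begin{equation} \label{eq:flow}
  \dot\theta = - (Df_\theta)^* \kappa.
\end{equation}
It satisfies $\frac{d}{dt} \frac12 \|\kappa\|_{L_2}^2 = -|\dot\theta|^2$. Hence $\|\kappa(t)\|_{L_2}$ is non-increasing and
\begin{equation} \label{eq:motion}
  |\theta(t) - \theta(0)|^2 \le t \int_0^t |\dot\theta|^2 \, ds \le t \, \|\kappa(0)\|_{L_2}^2.
\end{equation}
In particular, the flow exists for all $t \ge 0$.

\paragraph{Smoothness}
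If $v_k$ is the projection of $v$ onto the spherical harmonics of degree $k$, the norm of $H^s = H^s(\Sd)$ is given by $\|v\|_s^2 = \sum_k (1+k)^{2s} \|v_k\|_{L_2}^2$. We write $\dualp{\cdot,\cdot}_s$ for its scalar product and omit the index of the product for $s=0$. H\"older's inequality gives, for $0 < \alpha \le \beta$,
\begin{equation} \label{eq:interpolation}
  \dualp{v,\tilde v} \le \|v\|_{-\alpha} \|\tilde v\|_\alpha, \qquad
  \|v\|_{-\alpha} \le \|v\|_{-\beta}^{\alpha/\beta} \|v\|_0^{1-\alpha/\beta}.
\end{equation}

\paragraph{Neural Tangent Kernel}
For $\varphi \in \{\sigma, \sigma'\}$ and positive semi-definite $A \in \real^{2 \times 2}$, let
\[
  \Phi_\varphi(A) := \E_{\xi \sim \mathcal{N}(0,A)} \left[ \varphi(\xi) \varphi(\xi)^T \right].
\]
The infinite width kernel $\Gamma$ of the layer $W^{L-1}$ is defined by
\begin{equation} \label{eq:ntk}
  A^0 = \begin{bmatrix} 1 & x^T y \\ x^T y & 1 \end{bmatrix}, \qquad
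  A^{\ell+1} = \Phi_\sigma(A^\ell), \qquad
  \Gamma(x,y) = \Phi_{\sigma'}(A^{L-1})_{12} \, A^{L-1}_{12}.
\end{equation}
This is $\dot\Sigma^L \Sigma^{L-1}$ in the notation of \cite{Welper2023}. For the operator $Hv := \int_{\Sd} \Gamma(\cdot,y) v(y) \, dy$, we assume that there are $\beta > 0$ and $S \in \real$ with
\begin{equation} \label{eq:coercivity}
  \dualp{v, Hv}_S \gtrsim \|v\|_{S-\beta}^2 \qquad \text{for all smooth } v.
\end{equation}
In \cite{Welper2023} this is assumed for both $S = \pm\alpha$. (The square is missing in the setup there, but appears in the abstract convergence lemma and is forced by homogeneity.)

\subsection{Result}

\begin{theorem}[{cf.\ \cite[Theorem 2.1]{Welper2023}}] \label{th:main}
Let the network \eqref{eq:network}, \eqref{eq:activation} be trained by \eqref{eq:flow} and assume \eqref{eq:coercivity}. Let $0 < \alpha \le \beta/2$ and $0 < \gamma < 1-\alpha$, and fix a constant $c>0$. For every $0 < \tau \le m$, with probability at least $1 - 2e^{-\tau}$, the estimate
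\begin{equation} \label{eq:main}
  \|\kappa(t)\|_0^2
  \lesssim \left[ h^{\frac{\beta\gamma}{\beta-\alpha}} \|\kappa(0)\|_\alpha^{\frac{\beta}{\alpha}}
  + \|\kappa(0)\|_{-\alpha}^{\frac{\beta}{\alpha}} e^{-c h^{\frac{\beta\gamma}{\beta-\alpha}} \frac{\beta}{2\alpha} t} \right]^{\frac{\alpha}{\beta}} \|\kappa(0)\|_\alpha
\end{equation}
holds simultaneously for all $f \in H^\alpha$, all $t \ge 0$ and all $h$ with
\begin{equation} \label{eq:h}
  h \ge h_* := \max \left\{ \left[ \frac{\|\kappa(0)\|_{-\alpha}^{1/2} \|\kappa(0)\|_\alpha^{1/2}}{\sqrt m} \right]^{\frac{\beta-\alpha}{\beta(1+\gamma)-\alpha}}, \, c \sqrt{\frac dm} \right\},
  \qquad h^{2\gamma} m \ge \tau.
\end{equation}
The implied constant may also depend on $c$.
\end{theorem}

The statement in \cite{Welper2023} is the case $h = h_*$, $\tau = h^{2\gamma} m$. Since $h_*$ depends on the initialization, that choice of $\tau$ can be read in two ways, and Theorem \ref{th:main} covers both. One may define $h$ by deterministic upper bounds for the norms of $\kappa(0)$ and set $\tau = h^{2\gamma} m$. Or one may keep the random $h = h_*$. Then, for each $0 < \tau \le m$, the probability that $h_*^{2\gamma} m \ge \tau$ and \eqref{eq:main} fails is at most $2e^{-\tau}$. The other hypotheses in \cite{Welper2023}, namely $\alpha < 1/2$, bounds on the variances $A^\ell_{11}$ and further lower bounds on $m$, are not needed.

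We deduce Theorem \ref{th:main} from an estimate that involves neither $h$ nor $\gamma$.

\begin{theorem} \label{th:rate}
Let the network \eqref{eq:network}, \eqref{eq:activation} be trained by \eqref{eq:flow}, assume \eqref{eq:coercivity} and let $0 < \alpha \le \beta$. For every $0 < \tau \le m$, with probability at least $1 - 2e^{-\tau}$,
\begin{equation} \label{eq:rate}
  \|\kappa(t)\|_0^2 \lesssim \left[ \frac1t + \frac{\tau}{m} + \frac{1}{\sqrt m} + \left( \frac{\|\kappa(0)\|_0^2}{m} \right)^{1/3} \right]^{\frac{\alpha}{\beta}} \|\kappa(0)\|_\alpha^2
\end{equation}
for all $t > 0$ and all targets with $\kappa(0) \in H^\alpha$.
\end{theorem}

For $\|\kappa(0)\|_0 \lesssim 1$, $\tau = m^{2/3}$ and $t \ge m^{1/3}$, this is \eqref{eq:approx} with $r = \frac{\alpha}{6\beta}$. The exponent in \cite[Corollary 2.2]{Welper2023} is $\frac14 \frac{\alpha\gamma}{\beta(1+\gamma)-\alpha}$, which is smaller than $\frac{\alpha}{8\beta}$ by Lemma \ref{lemma:beta} below.

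\begin{remark} \label{remark:layers}
Both theorems hold, with the same proof, if only a subset of the layers that includes $W^{L-1}$ is trained. Indeed, restricting the Jacobian to these layers preserves Lemma \ref{lemma:holder}, and the proof of Lemma \ref{lemma:concentration} uses only the block of $W^{L-1}$.

The preprint \cite{Welper2023} trains all hidden layers. It writes $H_\theta$ both for $Df_\theta (Df_\theta)^*$ and for the contribution of $W^{L-1}$ to this operator, and its kernel estimates concern the latter. The two agree if $W^{L-1}$ alone is trained, as in \cite{Welper2024}. In that case our Lemma \ref{lemma:holder} can be replaced by the deterministic bound \eqref{eq:top-lipschitz}. Its only purpose is to account for the other layers.
\end{remark}

\section{Coercivity of the NTK}
\label{sec:coercivity}

By \eqref{eq:ntk} and Lemma \ref{lemma:gaussian}, we have $|A^\ell| \lesssim 1$ and $\Gamma(x,y) = \psi(x^T y)$ for a Lipschitz function $\psi$ on $[-1,1]$. By the Funk--Hecke formula, $H$ acts on the spherical harmonics of degree $k$ as multiplication by a number $\lambda_k$. Thus, whatever the value of $S$, assumption \eqref{eq:coercivity} says that $\lambda_k \gtrsim (1+k)^{-2\beta}$. Equivalently,
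\begin{equation} \label{eq:coercivity-l2}
  \|v\|_{-\beta}^2 \lesssim \dualp{v, Hv}, \qquad v \in L_2.
\end{equation}
See \cite{BiettiMairal2019,HolzmuellerSchoelpple2025} for the eigenvalues of related kernels. We only need the following crude fact.

\begin{lemma} \label{lemma:beta}
Assumption \eqref{eq:coercivity} implies $\beta \ge 1$.
\end{lemma}

\begin{proof}
Let $Y$ be an $L_2$ normalized spherical harmonic of degree $k$. The kernel $\Gamma$ is continuous with positive eigenvalues. Keeping one term of its Mercer expansion, we obtain
\[
  \lambda_k |Y(x) - Y(y)|^2 \le \Gamma(x,x) + \Gamma(y,y) - 2\Gamma(x,y) = 2 \left[ \psi(1) - \psi(x^T y) \right] \lesssim |x-y|^2.
\]
Hence the tangential gradient satisfies $\lambda_k |\nabla Y|^2 \lesssim 1$. Integration over the sphere gives $\lambda_k \, k(k+d-2) \lesssim 1$. Now use $\lambda_k \gtrsim (1+k)^{-2\beta}$ and let $k \to \infty$.
\end{proof}

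\section{Proof Overview}
\label{sec:overview}

\subsection{Preliminaries}

We abbreviate $J := Df_{\theta(0)}$. The gradient of the network with respect to its weights is given by back-propagation: starting from $b^L = a$, for $\ell = L, \dots, 1$,
\begin{equation} \label{eq:backprop}
  g^\ell = n_\ell^{-1/2} \sigma'(f^\ell) \odot b^\ell, \qquad
  b^{\ell-1} = (W^{\ell-1})^T g^\ell, \qquad
  \nabla_{W^{\ell-1}} f_\theta(x) = g^\ell (z^{\ell-1})^T.
\end{equation}
The forward quantities $f^\ell$ and $z^\ell$ do not involve $a$. Therefore $b^\ell$ and $Df_\theta$ are linear in $a \in \real^{n_L}$.

Let $P_\theta$ be the partial derivative of $f_\theta \in L_2$ with respect to $W^{L-1}$. If $a$ is a sign vector, $H_\theta := P_\theta P_\theta^*$ has the integral kernel
\begin{equation} \label{eq:empirical}
  \hat\Gamma(x,y) = \left[ \frac{1}{n_L} \sigma'(f^L(x))^T \sigma'(f^L(y)) \right] \left[ z^{L-1}(x)^T z^{L-1}(y) \right],
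\end{equation}
which does not depend on $a$. Throughout, we bound the norms of such operators and of Jacobians by the $L_2$ norms of their kernels.

\subsection{Abstract Convergence Result}

The first lemma is deterministic and applies to any continuously differentiable map $\theta \mapsto f_\theta \in L_2$.

\begin{lemma} \label{lemma:abstract}
Let $\theta(t)$ solve \eqref{eq:flow}, and let $0 < \alpha \le \beta$, $\mu > 0$, $K \ge 1$ and $\kappa(0) \in H^\alpha$. Assume that
\begin{align}
  \label{eq:assume-stable}
  \|Df_\theta - J\|^2 & \le K\mu & & \text{whenever } |\theta - \theta(0)|^2 \le \|\kappa(0)\|_0^2 / \mu, \\
  \label{eq:assume-coercive}
  \|v\|_{-\beta}^2 & \le K \left( |J^* v|^2 + \mu \|v\|_0^2 \right) & & \text{for all } v \in L_2.
\end{align}
Then $\|\kappa(t)\|_0^2 \le 2K e^{6K} \mu^{\alpha/\beta} \|\kappa(0)\|_\alpha^2$ for all $t \ge 1/\mu$.
\end{lemma}

The next two lemmas supply its assumptions. The first uses only the randomness of $a$, and the second only that of $\theta(0)$.

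\subsection{Assumption (\ref{eq:assume-stable}): H\"older Continuity}

\begin{lemma} \label{lemma:holder}
Fix $\theta(0)$ with $\max_\ell \|W^\ell(0)\| \lesssim \sqrt m$ and let $\tau > 0$. With probability at least $1 - e^{-\tau}$ over $a$,
\[
  \|Df_\theta - J\|^2 \lesssim \frac{|\theta - \theta(0)|}{\sqrt m} + \frac{\tau}{m}
  \qquad \text{for all } \theta \text{ with } |\theta - \theta(0)| \le \sqrt m.
\]
\end{lemma}

\subsection{Assumption (\ref{eq:assume-coercive}): Concentration}

\begin{lemma} \label{lemma:concentration}
Assume \eqref{eq:coercivity} and let $0 < \tau \le m$. With probability at least $1 - e^{-\tau}$ over $\theta(0)$, we have $\max_\ell \|W^\ell(0)\| \lesssim \sqrt m$ and, for all sign vectors $a$ and all $v \in L_2$,
\[
  \|v\|_{-\beta}^2 \lesssim |J^* v|^2 + \left( \frac{1}{\sqrt m} + \frac{\tau}{m} \right) \|v\|_0^2.
\]
\end{lemma}

\section{Proof of the Main Result}
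\label{sec:proofs}

\subsection{Proof of Lemma \ref{lemma:abstract}: Abstract Convergence}

\begin{proof}[Proof of Lemma \ref{lemma:abstract}]
Define the ridge regression solution $w$ of the linearized problem by
\[
  v := (JJ^* + \mu)^{-1} \kappa(0), \qquad w := -J^* v, \qquad q := |w|^2 + \mu \|v\|_0^2.
\]
Then $\kappa(0) + Jw = \mu v$ and $q = \dualp{v, \kappa(0)}$. We have $\|v\|_0^2 \le q/\mu$ by definition and $\|v\|_{-\beta}^2 \le Kq$ by \eqref{eq:assume-coercive}. Hence \eqref{eq:interpolation} gives $q^2 \le (Kq)^{\alpha/\beta} (q/\mu)^{1-\alpha/\beta} \|\kappa(0)\|_\alpha^2$, so that
\begin{equation} \label{eq:ridge}
  \mu q \le K \mu^{\alpha/\beta} \|\kappa(0)\|_\alpha^2.
\end{equation}

Let $u(t) := \theta(t) - \theta(0) - w$ and $0 \le t \le 1/\mu$. By \eqref{eq:motion}, the bound \eqref{eq:assume-stable} holds on the segment from $\theta(0)$ to $\theta = \theta(t)$. In the identity
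\[
  \kappa - Df_\theta u = \mu v + \left[ f_\theta - f_{\theta(0)} - J(u+w) \right] + (J - Df_\theta) u,
\]
the bracket is a Taylor remainder along this segment and has norm at most $\sqrt{K\mu} \, |u+w|$. Thus, by Cauchy--Schwarz,
\[
  \|\kappa - Df_\theta u\|_0^2 \le K\mu \left( \sqrt\mu \, \|v\|_0 + |w| + 2|u| \right)^2 \le 6K\mu \left( q + |u|^2 \right).
\]
With \eqref{eq:flow}, it follows that
\[
  \frac{d}{dt} |u|^2 = -2 \dualp{\kappa, Df_\theta u}
  \le \|\kappa - Df_\theta u\|_0^2 - \|\kappa\|_0^2
  \le 6K\mu \left( q + |u|^2 \right) - \|\kappa\|_0^2.
\]
So the non-negative function $e^{-6K\mu t} (q + |u|^2)$ has derivative at most $-e^{-6K} \|\kappa\|_0^2$ on $[0, 1/\mu]$. Its initial value is $q + |w|^2 \le 2q$. Since the loss is non-increasing, for every $t \ge 1/\mu$ we obtain
\[
  \|\kappa(t)\|_0^2 \le \mu \int_0^{1/\mu} \|\kappa(s)\|_0^2 \, ds \le 2 e^{6K} \mu q,
\]
and \eqref{eq:ridge} completes the proof.
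\end{proof}

\subsection{Proof of Lemma \ref{lemma:holder}: H\"older Continuity}

We begin with deterministic estimates at a single input. A bar marks quantities that are computed with the weights $\ptheta$.

\begin{lemma} \label{lemma:perturbation}
Assume $\|W^\ell\|, \|\bar W^\ell\| \lesssim \sqrt m$ for all $\ell$. Let $\rho := |\theta - \ptheta| / \sqrt m$ and $x \in \Sd$. For all $a \in \real^{n_L}$,
\begin{equation} \label{eq:bounded}
  |b^\ell| \lesssim |a|, \qquad |\nabla_\theta f_\theta(x)| \lesssim |a| / \sqrt m.
\end{equation}
If $a$ is a sign vector, then also
\begin{align}
  \label{eq:top-lipschitz}
  |\nabla_{W^{L-1}} f_\theta(x) - \nabla_{W^{L-1}} f_\ptheta(x)| & \lesssim \rho, \\
  \label{eq:all-holder}
  |\nabla_\theta f_\theta(x) - \nabla_\theta f_\ptheta(x)| & \lesssim \rho + \rho^{1/2} m^{-1/4} \sum_{\ell=1}^{L-1} |b^\ell|_4.
\end{align}
\end{lemma}

\begin{proof}
We have $|z^0| = 1$ and $|z^{\ell+1}| \lesssim m^{-1/2} \|W^\ell\| \, |z^\ell|$, so $|z^\ell| \lesssim 1$. In the same way, \eqref{eq:backprop} gives $\sqrt m \, |g^\ell| \lesssim |b^\ell| \lesssim |a|$. This proves \eqref{eq:bounded}, and the same bounds hold with bars. Next, $z^0 = \bar z^0$ and
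\[
  |f^{\ell+1} - \bar f^{\ell+1}| \le \|W^\ell - \bar W^\ell\| \, |z^\ell| + \|\bar W^\ell\| \, |z^\ell - \bar z^\ell| \lesssim \sqrt m \left( \rho + |z^\ell - \bar z^\ell| \right).
\]
As $\sigma$ is Lipschitz, induction yields $|z^\ell - \bar z^\ell| \lesssim m^{-1/2} |f^\ell - \bar f^\ell| \lesssim \rho$. As $\sigma'$ is Lipschitz and bounded, $\delta^\ell := \sigma'(f^\ell) - \sigma'(\bar f^\ell)$ satisfies
\[
  |\delta^\ell| \lesssim \rho \sqrt m, \qquad
  |\delta^\ell|_4 \le |\delta^\ell|_\infty^{1/2} |\delta^\ell|^{1/2} \lesssim \rho^{1/2} m^{1/4}.
\]

Now let $a$ be a sign vector, so that $|g^\ell| \lesssim 1$. By \eqref{eq:backprop}, the two gradients with respect to $W^{\ell-1}$ differ by $\lesssim \rho + |g^\ell - \bar g^\ell|$. For $\ell = L$ we have $|g^L - \bar g^L| = n_L^{-1/2} |\delta^L| \lesssim \rho$, which proves \eqref{eq:top-lipschitz}. For $\ell < L$,
\begin{align*}
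  |g^\ell - \bar g^\ell|
  & \lesssim m^{-1/2} |\delta^\ell \odot b^\ell| + m^{-1/2} \left| (W^\ell)^T g^{\ell+1} - (\bar W^\ell)^T \bar g^{\ell+1} \right| \\
  & \lesssim m^{-1/2} |\delta^\ell|_4 \, |b^\ell|_4 + \rho + |g^{\ell+1} - \bar g^{\ell+1}|,
\end{align*}
and \eqref{eq:all-holder} follows by downward induction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:holder}]
Write $\rho(\theta) := |\theta - \theta(0)| / \sqrt m$. If $\rho(\theta) \le 1$, then $\|W^\ell\| \lesssim \sqrt m$, so Lemma \ref{lemma:perturbation} applies to $\theta(0)$ and $\theta$. Because the Jacobian is linear in $a$,
\[
  N(a) := \sup_{\rho(\theta) \le 1} \frac{\|Df_\theta - Df_{\theta(0)}\|}{\sqrt{\rho(\theta) + \tau/m}}
\]
is a seminorm on $\real^{n_L}$, and $N(a) \lesssim |a| / \sqrt\tau$ by \eqref{eq:bounded}. Thus $N$ is convex with Lipschitz constant $\lesssim \tau^{-1/2}$. By \eqref{eq:convex-concentration}, we have $N(a) \lesssim \E N + 1$ with probability at least $1 - e^{-\tau}$.

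It remains to show that $\E N \lesssim 1$. For sign vectors, \eqref{eq:all-holder} and H\"older's inequality on the sphere give
\[
  N(a) \lesssim 1 + \sum_{\ell=1}^{L-1} \left( \frac1m \int_{\Sd} |b^\ell(x)|_4^4 \, dx \right)^{1/4},
\]
where $b^\ell$ is computed at $\theta(0)$. By linearity and \eqref{eq:bounded}, each entry of $b^\ell(x)$ equals $r^T a$ for a vector $r$ that does not depend on $a$ and satisfies $|r| \lesssim 1$. Since $\E (r^T a)^4 \le 3 |r|^4$, we have $\E |b^\ell(x)|_4^4 \lesssim m$. Jensen's inequality now gives $\E N \lesssim 1$.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:concentration}: Concentration}

\begin{lemma} \label{lemma:variance}
For standard Gaussian $\theta$, we have $\E \|H_\theta - H\|^2 \lesssim 1/m$.
\end{lemma}

\begin{proof}
Fix $x, y \in \Sd$ and let $\hat A^\ell$ be the Gram matrix of $z^\ell(x)$ and $z^\ell(y)$, so that $\hat A^0 = A^0$. Conditionally on $W^0, \dots, W^{\ell-1}$, the vectors $\xi_i = (f_i^{\ell+1}(x), f_i^{\ell+1}(y))^T$ are independent with law $\mathcal{N}(0, \hat A^\ell)$. For $\varphi \in \{\sigma, \sigma'\}$, the average
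\[
  \hat\Phi_\varphi^\ell := \frac{1}{n_{\ell+1}} \sum_{i=1}^{n_{\ell+1}} \varphi(\xi_i) \varphi(\xi_i)^T
\]
therefore has conditional mean $\Phi_\varphi(\hat A^\ell)$. Its conditional variance is $\lesssim (1 + |\hat A^\ell|^2)/m$, because $|\varphi(s)| \lesssim 1 + |s|$. With $|A^\ell| \lesssim 1$ and Lemma \ref{lemma:gaussian}, we conclude that
\[
  \E |\hat\Phi_\varphi^\ell - \Phi_\varphi(A^\ell)|^2 \lesssim \frac1m + \E |\hat A^\ell - A^\ell|^2.
\]
For $\varphi = \sigma$, the left hand side is $\E |\hat A^{\ell+1} - A^{\ell+1}|^2$. By induction, the right hand side is $\lesssim 1/m$ for all $\ell < L$.

By \eqref{eq:empirical}, $\hat\Gamma(x,y) = (\hat\Phi_{\sigma'}^{L-1})_{12} \, \hat A_{12}^{L-1}$. Since $\hat\Phi_{\sigma'}^{L-1}$ and $A^{L-1}$ are bounded,
\[
  |\hat\Gamma(x,y) - \Gamma(x,y)| \lesssim |\hat A^{L-1} - A^{L-1}| + |\hat\Phi_{\sigma'}^{L-1} - \Phi_{\sigma'}(A^{L-1})|.
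\]
Square, take expectations and integrate over $x$ and $y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:concentration}]
By Lemma \ref{lemma:variance}, \eqref{eq:matrix-norm} and Markov's inequality, there is a constant $M \lesssim 1$ for which the closed set
\[
  G := \left\{ \theta : \ \max_\ell \|W^\ell\| \le M \sqrt m, \ \ \|H_\theta - H\| \le M / \sqrt m \right\}
\]
has Gaussian measure at least $1/2$. By \eqref{eq:isoperimetry}, with probability at least $1 - e^{-\tau}$ there is a $\ptheta \in G$ with $|\theta(0) - \ptheta| \le \sqrt{2\tau}$.

On this event $\|W^\ell(0)\| \le (M + \sqrt2) \sqrt m$, because $\tau \le m$. Hence \eqref{eq:top-lipschitz} gives $\|P_\ptheta - P_{\theta(0)}\|^2 \lesssim \tau/m$. Using \eqref{eq:coercivity-l2} and $\ptheta \in G$, we obtain
\[
  \|v\|_{-\beta}^2 \lesssim \dualp{v, Hv}
  \le |P_\ptheta^* v|^2 + \frac{M}{\sqrt m} \|v\|_0^2
  \lesssim |P_{\theta(0)}^* v|^2 + \left( \frac{\tau}{m} + \frac{1}{\sqrt m} \right) \|v\|_0^2.
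\]
Finally, $P_{\theta(0)}^* v$ is one block of $J^* v$, so $|P_{\theta(0)}^* v| \le |J^* v|$.
\end{proof}

\subsection{Proof of Theorems \ref{th:rate} and \ref{th:main}: Main Result}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Apply Lemma \ref{lemma:concentration} and then, conditionally on $\theta(0)$, Lemma \ref{lemma:holder}. Both conclusions hold on an event of probability at least $1 - 2e^{-\tau}$ that does not depend on $f$ or $t$.

Given $f$ and $t$, let $\mu$ be the bracket in \eqref{eq:rate}. If $\mu \ge 1$, the claim follows from $\|\kappa(t)\|_0 \le \|\kappa(0)\|_0 \le \|\kappa(0)\|_\alpha$. Let $\mu < 1$. Since $\|\kappa(0)\|_0^2 \le m \mu^3$, every $\theta$ in the ball of \eqref{eq:assume-stable} satisfies $|\theta - \theta(0)| / \sqrt m \le \mu$. Moreover, $\tau/m + m^{-1/2} \le \mu$. The two lemmas therefore give \eqref{eq:assume-stable} and \eqref{eq:assume-coercive} with $K \lesssim 1$. As $t \ge 1/\mu$, Lemma \ref{lemma:abstract} yields \eqref{eq:rate}.
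\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We work on the event of Theorem \ref{th:rate}. Note that $\kappa(0) \in H^\alpha$, since $f_{\theta(0)} \in C^1$ and $\alpha < 1$. Put
\[
  \mu := h^{\frac{\beta\gamma}{\beta-\alpha}}, \qquad
  Q := \|\kappa(0)\|_{-\alpha} \|\kappa(0)\|_\alpha.
\]
The right hand side of \eqref{eq:main} is at least
\[
  \max \left\{ \mu^{\alpha/\beta} \|\kappa(0)\|_\alpha^2, \ Q e^{-c\mu t/2} \right\}.
\]
By monotonicity and \eqref{eq:interpolation}, we have $\|\kappa(t)\|_0^2 \le \|\kappa(0)\|_0^2 \le Q \le \|\kappa(0)\|_\alpha^2$. This settles the cases $h \ge 1$ and $t \le 1/\mu$.

For $h < 1$ and $1/t < \mu$, it suffices to show that the other three terms in the bracket of \eqref{eq:rate} are $\lesssim \mu$.
\begin{enumerate}
  \item Since $\alpha \le \beta/2$, we have $\frac{\beta\gamma}{\beta-\alpha} \le 2\gamma$. Hence $\mu \ge h^{2\gamma} \ge \tau/m$.
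  \item By Lemma \ref{lemma:beta}, $\gamma < 1 - \alpha \le 1 - \alpha/\beta$, that is, $\frac{\beta\gamma}{\beta-\alpha} < 1$. Hence $\mu \ge h \gtrsim m^{-1/2}$.
  \item The first entry of the maximum in \eqref{eq:h} gives $h\mu \ge \sqrt{Q/m}$. Since $h^2 \le h^{2\gamma} \le \mu$, it follows that $\|\kappa(0)\|_0^2 / m \le Q/m \le h^2 \mu^2 \le \mu^3$. \qedhere
\end{enumerate}
\end{proof}

\begin{remark} \label{remark:d1}
The condition $d \ge 2$ enters only through Lemma \ref{lemma:beta}, in the second item. For $d = 1$, the space $L_2$ is two dimensional and all Sobolev norms are equivalent, so \eqref{eq:rate} holds with exponent $1$ in place of $\alpha/\beta$. By the first and third items, its bracket is $\lesssim \mu + h \le 2 \mu^{1/2} \le 2 \mu^{\alpha/\beta}$. Thus Theorem \ref{th:main} holds in this case, too.
\end{remark}

\section{Technical Supplements}
\label{sec:supplements}

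\subsection{Concentration}

We use three standard inequalities.
\begin{enumerate}
  \item \emph{Gaussian matrices} \cite[Theorem 7.3.1]{Vershynin2018}. If $W \in \real^{n \times n'}$ has independent $\mathcal{N}(0,1)$ entries, then
  \begin{equation} \label{eq:matrix-norm}
    \E \|W\| \le \sqrt{n} + \sqrt{n'}.
  \end{equation}
  \item \emph{Gaussian isoperimetry} \cite[Section 10.4]{BLM2013}. If $X$ is standard Gaussian in $\real^n$ and $G$ is a closed set with $\Pr[X \in G] \ge 1/2$, then for $\tau > 0$
  \begin{equation} \label{eq:isoperimetry}
    \Pr \left[ \operatorname{dist}(X, G) > \sqrt{2\tau} \right] \le e^{-\tau}.
  \end{equation}
  \item \emph{Convex concentration} \cite[Theorem 6.10]{BLM2013}, rescaled from $[0,1]^n$. If $a$ is uniform on $\{-1,1\}^n$ and $N \colon \real^n \to \real$ is convex and $\Lambda$-Lipschitz, then for $\tau > 0$
  \begin{equation} \label{eq:convex-concentration}
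    \Pr \left[ N(a) > \E N(a) + \Lambda \sqrt{8\tau} \right] \le e^{-\tau}.
  \end{equation}
\end{enumerate}

\subsection{Gaussian Expectations}

\begin{lemma} \label{lemma:gaussian}
Let $\varphi \in \{\sigma, \sigma'\}$ and let $A, B \in \real^{2 \times 2}$ be positive semi-definite with $|A| \lesssim 1$. Then
\[
  |\Phi_\varphi(B)| \lesssim 1 + |B|, \qquad |\Phi_\varphi(B) - \Phi_\varphi(A)| \lesssim |B - A|.
\]
\end{lemma}

\begin{proof}
The first bound follows from $|\varphi(s)| \lesssim 1 + |s|$, and it implies the second if $|B - A| \ge 1$. Otherwise we use Gaussian interpolation, as in \cite[Section 7.2]{Vershynin2018}. Each entry $F(\xi)$ of $\varphi(\xi) \varphi(\xi)^T$ is a $C^2$ function whose derivatives up to order two grow at most polynomially, by \eqref{eq:activation}. Let $\xi_0 \sim \mathcal{N}(0,A)$ and $\xi_1 \sim \mathcal{N}(0,B)$ be independent and put $\xi_s := \sqrt{1-s} \, \xi_0 + \sqrt{s} \, \xi_1$. Gaussian integration by parts, which also holds for singular covariances, gives for $0 < s < 1$
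\[
  \frac{d}{ds} \E F(\xi_s) = \frac12 \sum_{i,j=1}^2 (B - A)_{ij} \, \E \, \partial_i \partial_j F(\xi_s).
\]
The covariance $(1-s)A + sB$ of $\xi_s$ is bounded, so the expectations on the right are bounded. Integration over $s$ proves the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AllenZhu2019}
Z.~Allen-Zhu, Y.~Li, and Z.~Song.
A convergence theory for deep learning via over-parameterization.
In \emph{ICML}, 2019.

\bibitem{Bach2017}
F.~Bach.
On the equivalence between kernel quadrature rules and random feature expansions.
\emph{J. Mach. Learn. Res.}, 18, 2017.

\bibitem{BiettiMairal2019}
A.~Bietti and J.~Mairal.
On the inductive bias of neural tangent kernels.
In \emph{NeurIPS}, 2019.

\bibitem{BoixAdseraLittwin2023}
E.~Boix-Adser\`a and E.~Littwin.
Tight conditions for when the NTK approximation is valid.
arXiv:2305.13141, 2023.

\bibitem{BLM2013}
S.~Boucheron, G.~Lugosi, and P.~Massart.
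\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{ChizatOyallonBach2019}
L.~Chizat, E.~Oyallon, and F.~Bach.
On lazy training in differentiable programming.
In \emph{NeurIPS}, 2019.

\bibitem{Daniely2016}
A.~Daniely, R.~Frostig, and Y.~Singer.
Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity.
In \emph{NeurIPS}, 2016.

\bibitem{DeVoreHaninPetrova2021}
R.~DeVore, B.~Hanin, and G.~Petrova.
Neural network approximation.
\emph{Acta Numerica}, 30:327--444, 2021.

\bibitem{Du2019}
S.~Du, J.~Lee, H.~Li, L.~Wang, and X.~Zhai.
Gradient descent finds global minima of deep neural networks.
In \emph{ICML}, 2019.

\bibitem{GentileWelper2022}
R.~Gentile and G.~Welper.
Approximation results for gradient descent trained shallow neural networks in $1d$.
arXiv:2209.08399, 2022.

\bibitem{HolzmuellerSchoelpple2025}
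D.~Holzm\"uller and M.~Sch\"olpple.
Beyond ReLU: How activations affect neural kernels and random wide networks.
arXiv:2506.22429, 2025.

\bibitem{Jacot2018}
A.~Jacot, F.~Gabriel, and C.~Hongler.
Neural tangent kernel: Convergence and generalization in neural networks.
In \emph{NeurIPS}, 2018.

\bibitem{JiTelgarsky2020}
Z.~Ji and M.~Telgarsky.
Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks.
In \emph{ICLR}, 2020.

\bibitem{LiuZhuBelkin2020}
C.~Liu, L.~Zhu, and M.~Belkin.
On the linearity of large non-linear models: when and why the tangent kernel is constant.
In \emph{NeurIPS}, 2020.

\bibitem{NguyenMuecke2023}
M.~Nguyen and N.~M\"ucke.
How many neurons do we need? A refined analysis for shallow networks trained with gradient descent.
arXiv:2309.08044, 2023.

\bibitem{Pinkus1999}
A.~Pinkus.
Approximation theory of the MLP model in neural networks.
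\emph{Acta Numerica}, 8:143--195, 1999.

\bibitem{RichardsKuzborskij2021}
D.~Richards and I.~Kuzborskij.
Stability \& generalisation of gradient descent for shallow neural networks without the neural tangent kernel.
In \emph{NeurIPS}, 2021.

\bibitem{Vershynin2018}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem{Welper2023}
G.~Welper.
Approximation results for gradient descent trained neural networks.
arXiv:2309.04860, 2023.
Journal version: Approximation results for gradient flow trained neural networks, \emph{J. Mach. Learn.}, 3(2):107--175, 2024.
Our numbering and comments refer to the preprint.

\bibitem{Welper2024}
G.~Welper.
Approximation and gradient descent training with neural networks.
arXiv:2405.11696, 2024.

\bibitem{Zhou2026}
J.~Zhou, P.~Wang, D.~Wagner, Y.~Lei, M.~Kloft, and Y.~Ying.
Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent.
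arXiv:2606.06772, 2026.

\end{thebibliography}

\end{document}
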